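\documentclass[prx,twocolumn,longbibliography,10pt]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{thmtools}
\usepackage{thm-restate}

\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\s}[1]{\mathsf{#1}}

\newtheorem{thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}

\begin{document}

\title{Causal generation of quantum sequences with local observers and unbounded memory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Which quantum sequences can be generated without leaking predictive information to the environment? Elliott showed that a stationary, memoryful sequence with a finite-dimensional, primitive generator that is causal under all collective sharp measurements has a minimal generator that discards nothing. We remove both finite memory dimension and primitivity, and determine exactly which single-site measurements can replace the collective ones. Outputs are finite-dimensional, and the memory may be any separable Hilbert space with a stationary density operator. We prove that a stationary, memoryful sequence has a causal generator if and only if its block spectra are uniformly tight. It then has a canonical isometric generator, from which all other generators are obtained by attaching idle registers. This generator minimises every R\'enyi entropy of the memory, and its von Neumann entropy is finite exactly when the sequence obeys an area law. Causality under a set of single-site measurements forces these conclusions if and only if the set satisfies a quadratic condition that we call correlation completeness. For qubits, six suitable bases satisfy it and no five do. For primitive generators, it is enough that the leaked information vanish in the limit of long records of one correlation complete measurement.
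\end{abstract}
\maketitle

\section{Introduction}

A device that emits a correlated sequence must remember something about what it has emitted. How much? Computational mechanics answers this for classical processes by minimising memory over causal models, which hold no information about the future beyond that in the observed past~\cite{crutchfield1989, shalizi2001}. Quantum memories can lower this cost~\cite{gu2012}, though for a classical process there need not be one quantum model that is best by every entropic measure~\cite{loomis2019}.

Elliott~\cite{elliott2026} recently posed the question for sequences whose outputs are themselves quantum, called quantum space series. There, a model is causal if the junk it discards is independent of the future outputs after any sharp measurement on a block of past outputs. The main theorem of that work states that a memoryful stationary series with a finite-dimensional, primitive causal model has an essentially unique junk-free model minimising both memory entropy and memory dimension. Berk, Thompson and Gu~\cite{berk2026} have since studied general process tensors. They use a different notion of causality, based on purifications of the memory, and obtain a lower bound on memory dimension together with conditions for its saturation.

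The hypotheses of Elliott's theorem are substantial. Primitivity excludes periodic and non-ergodic sequences. Finite dimension leaves open whether a larger memory could causally generate a noisy sequence; classically, the minimal causal model of a finite hidden Markov process is often infinite. Causality is also demanded of an observer who can measure arbitrarily many outputs in an entangled basis, and is demanded exactly at every finite history length, whereas the classical condition concerns only the infinite past. The effect of restricting the observer is raised as a direction for future work in Ref.~\cite{elliott2026}.

Here we address each of these points, for stationary, memoryful series with finite-dimensional outputs. Theorem~\ref{thm:main} allows any separable memory with a stationary density operator, primitive or not. It characterises the series with a causal model through their block spectra, constructs a junk-free model that is minimal in the majorisation order, and describes all other models. It needs causality only for a set of single-site measurements that is \emph{correlation complete}; one suitable measurement repeated at every timestep will do. Theorem~\ref{thm:asymptotic} shows that for primitive models, causality under such a measurement is needed only in the limit of long histories. Theorem~\ref{thm:sharp} shows that the condition on the measurements is exact: Whenever it fails, so does the conclusion, even for finite primitive models. In particular, an observer who can perform full tomography may still be too weak.

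Several ingredients have precedents. Junk-free generators with finite memory produce the purely-generated finitely-correlated states~\cite{fannes1992, fannes1994}, and are determined by their output in the primitive~\cite{guta2015} and irreducible~\cite{girotti2026} cases. For \emph{pure} chains, Matsui~\cite{matsui2013} showed that bounded block entropy implies the split property, which yields an isometric generator of possibly infinite dimension~\cite{bratteli2000, matsui2013}. We adapt his truncation argument, and this construction of a generator, to chains that need be neither pure nor ergodic. Our factorisation lemma extends Lemma 1 of Ref.~\cite{elliott2026} from all sharp measurements on one system to restricted measurements on many.

We fix the setting in Sec.~\ref{sec:framework}. Section~\ref{sec:causal} introduces correlation completeness, states the theorems, and derives their consequences. Examples follow in Sec.~\ref{sec:examples} and a discussion in Sec.~\ref{sec:discussion}. The theorems are proved in the Appendices.

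\section{Framework}
\label{sec:framework}

Each output is a system $\s{X}=\mathbb{C}^d$ with $2\leq d<\infty$. A stationary quantum space series is a consistent, translation-invariant family of states $\rho_{t:t+L}$ on the outputs $t,\ldots,t+L-1$. It is \emph{memoryful} if $\rho_{0:L}\neq\rho_0^{\otimes L}$ for some $L$. In that case there is an $L_0$ such that
\begin{equation}
\label{eq:memoryful}
\rho_{0:L+1}\neq\rho_0\otimes\rho_{1:L+1}\qquad\forall L\geq L_0.
\end{equation}
Indeed, equality for every $L$ would give $\rho_{0:L}=\rho_0^{\otimes L}$ by induction, and correlations persist when a block is enlarged. The entropy rate is $h_q:=\lim_L S(\rho_{0:L})/L$, and the excess entropy is $E_q:=\lim_L[S(\rho_{0:L})-Lh_q]$.

A \emph{model} of the series consists of separable Hilbert spaces $\s{M}$ (memory) and $\s{J}$ (junk), an isometry
\begin{equation}
V:\s{M}\to\s{X}\otimes\s{J}\otimes\s{M},
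\end{equation}
and a density operator $\sigma$ fixed by $\Phi(\cdot):=\Tr_{\s{XJ}}(V\cdot V^\dagger)$, such that $L$ applications of $V$ to $\sigma$ produce the outputs $\rho_{0:L}$, for every $L$. The support of $\sigma$ is invariant, and we always restrict $\s{M}$ to it. The model is \emph{junk-free} if $\s{J}=\mathbb{C}$, and \emph{primitive} if $\|\Phi^t(\varsigma)-\sigma\|_1\to0$ for every memory state $\varsigma$.

Run a model from $\sigma$. Write $\s{P}$ for the first $n$ outputs, $\s{E}$ for the junk emitted with them, and $\s{F}$ for the next $L$ outputs. Following Ref.~\cite{elliott2026}, the model is \emph{causal} if
\begin{equation}
\label{eq:causal}
\rho_{\s{FE}|x}=\rho_{\s{F}|x}\otimes\rho_{\s{E}|x}
\end{equation}
for all $n,L$ and every outcome $x$, of non-zero probability, of every sharp (rank-one projective) measurement on $\s{P}$. We define the statistical complexity $C_q$ and topological complexity $D_q$ as the infima of $S(\sigma)$ and $\log_2\dim\s{M}$ over all causal models, with value $\infty$ if there is none.

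A state $\tau$ \emph{majorises} $\sigma$ if, for every $k$, the sum of the $k$ largest eigenvalues of $\tau$ is at least the corresponding sum for $\sigma$. Then every R\'enyi entropy of $\tau$, of order between $0$ and $\infty$, is at most that of $\sigma$. Minimality in this order was introduced to computational mechanics in Ref.~\cite{loomis2019}.

\section{Causal Quantum Space Series}
\label{sec:causal}

\subsection{Formalism}

We describe a local observer by a non-empty set $\cO$ of finite-outcome POVMs on a single output. An \emph{effect of $\cO$} is an element of one of these POVMs.

\begin{Def}
A model is $\cO$-causal if Eq.~\eqref{eq:causal} holds for all $n,L$ and every outcome $x=e_1\otimes\cdots\otimes e_n$ of non-zero probability, where each $e_t$ is an effect of $\cO$.
\end{Def}

If $\cO$ consists of sharp measurements, then every causal model is $\cO$-causal. Whether the converse holds depends on which correlations the observer can miss.

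\begin{Def}
A blind spot of $\cO$ consists of a state $\varrho$ on $\s{X}$ and Hermitian operators $A,B,C$ supported within the support of $\varrho$, with $A$ and $B$ traceless and non-zero, such that
\begin{equation}
\label{eq:blind}
\Tr(\varrho e)\,\Tr(Ce)=\Tr(Ae)\,\Tr(Be)
\end{equation}
for every effect $e$ of $\cO$. The set $\cO$ is correlation complete if it has no blind spot.
\end{Def}

To interpret this, consider two centred random variables, each correlated with a system in state $\varrho$. Given the outcome $e$, their means have the form $\Tr(Ae)/\Tr(\varrho e)$ and $\Tr(Be)/\Tr(\varrho e)$, and the mean of their product has the form $\Tr(Ce)/\Tr(\varrho e)$. Equation~\eqref{eq:blind} says that their conditional covariance always vanishes.

A correlation complete set is informationally complete. For if a Hermitian $C\neq0$ had $\Tr(Ce)=0$ for all effects, it would be traceless, and $(\id/d,C,C,0)$ would be a blind spot. The converse fails.

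\begin{prop}
\label{prop:complete}
(a) The set of all sharp measurements on $\s{X}$ is correlation complete.

(b) A set of sharp qubit measurements is correlation complete if and only if no non-zero quadratic form on $\mathbb{R}^3$ vanishes on all of its Bloch axes. The smallest such sets contain six bases.

(c) A correlation complete set has at least $2d^2-1$ effects. There is a single correlation complete POVM with $4d^2$ rank-one effects.
\end{prop}

\begin{proof}
(a) Write $\langle A\rangle:=\bra{x}A\ket{x}$. A blind spot would give a polynomial identity $\langle\varrho\rangle\langle C\rangle=\langle A\rangle\langle B\rangle$, in which the components of $x$ and their conjugates can be treated as independent variables. The support of $\varrho$ carries a non-zero traceless operator, so $\varrho$ has rank at least two. The bilinear form $\langle\varrho\rangle$ is therefore irreducible, and divides $\langle A\rangle$ or $\langle B\rangle$. Then $A$ or $B$ is a non-zero multiple of $\varrho$, and is not traceless.

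(b) Let $\bm{\Sigma}$ be the vector of Pauli matrices and $e=(\id+\mathbf{n}\cdot\bm{\Sigma})/2$. On the unit sphere, the difference of the two sides of Eq.~\eqref{eq:blind} equals $q(\mathbf{n})+l(\mathbf{n})$, with $q$ a quadratic form and $l$ a linear form. If this vanishes at both ends of each axis, then $q$ and $l^2$ vanish on the axes. Under the stated condition $q=l=0$, and (a) excludes a blind spot.

Conversely, let $q\neq0$ vanish on the axes. Its eigenvalues $q_1\geq q_2\geq q_3$ are not all equal. In its principal frame, put $\mathbf{a}_\pm=(\sqrt{q_1-q_2},0,\pm\sqrt{q_2-q_3})\neq0$. Then $(\mathbf{a}_+\cdot\mathbf{n})(\mathbf{a}_-\cdot\mathbf{n})=q(\mathbf{n})-q_2$ on the sphere, so $(\id/2,\mathbf{a}_+\cdot\bm{\Sigma},\mathbf{a}_-\cdot\bm{\Sigma},-2q_2\id)$ is a blind spot. Quadratic forms make up a six-dimensional space, so five axes never suffice. The three coordinate vectors and their three pairwise sums give six that do.

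(c) Fix $\varrho=\id/d$ and a traceless $A\neq0$. Each effect imposes one homogeneous linear equation on the $2d^2-1$ real parameters of $(B,C)$. With fewer effects there is a non-zero solution. If $B\neq0$ this is a blind spot, and otherwise $\cO$ is not informationally complete.

For the upper bound, consider the unit-norm quadruples $(N,A,B,C)$ of Hermitian operators for which $\Delta(x):=\langle N\rangle\langle C\rangle-\langle A\rangle\langle B\rangle$ is not identically zero. They form a semialgebraic set of dimension at most $4d^2-1$, and each $\Delta$ has a zero set of real dimension at most $2d-1$ in $\mathbb{C}^d$. Let $m=4d^2$. The tuples $(x_1,\ldots,x_m)$ on which some such $\Delta$ vanishes form a set of dimension at most
\begin{equation}
4d^2-1+m(2d-1)<2dm.
\end{equation}
Choose a spanning tuple of non-zero vectors outside this set, and let $G=\sum_i\ket{x_i}\bra{x_i}$. The operators $G^{-1/2}\ket{x_i}\bra{x_i}G^{-1/2}$ form a POVM. Conjugating a blind spot of it by $G^{-1/2}$ gives a $\Delta$ that vanishes on the tuple, hence identically. This contradicts (a).
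\end{proof}

Thus neither a symmetric informationally complete POVM nor a complete set of mutually unbiased bases is correlation complete, in any dimension. The dimension count in (c) is a standard method in phase retrieval~\cite{balan2006}. Quadratic conditions like Eq.~\eqref{eq:blind} arise in its conjugate variant~\cite{evans2017}.

\subsection{Structural Complexity}

The following property will identify the series that can be causally generated.

\begin{Def}
A series is tight if for every $\epsilon>0$ there is a $k$ such that, for all $L$, the $k$ largest eigenvalues of $\rho_{0:L}$ sum to at least $1-\epsilon$.
\end{Def}

\begin{restatable}{thm}{thmmain}
\label{thm:main}
Let $\cO$ be correlation complete. For a memoryful stationary quantum space series, the following are equivalent:
\begin{enumerate}
\item[(i)] it has an $\cO$-causal model;
\item[(ii)] it has a causal model;
\item[(iii)] it is tight;
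\item[(iv)] it has a junk-free model.
\end{enumerate}
When they hold, there is a junk-free canonical model with memory $\s{H}=\bigoplus_\alpha\s{H}_\alpha$, stationary state $\tau=\bigoplus_\alpha p_\alpha\tau_\alpha$, and isometry $\bigoplus_\alpha V_\alpha$, where $V_\alpha:\s{H}_\alpha\to\s{X}\otimes\s{H}_{s(\alpha)}$. Here $\alpha$ ranges over countably many sectors, and $s$ is a permutation with finite cycles that preserves the probabilities $p_\alpha$. Up to a unitary on the memory, every model of the series, causal or not, has the form
\begin{equation}
\label{eq:structure}
\sigma=\bigoplus_\alpha p_\alpha\,\tau_\alpha\otimes\chi_\alpha,\qquad V=\bigoplus_\alpha V_\alpha\otimes W_\alpha,
\end{equation}
for states $\chi_\alpha$ on spaces $\s{G}_\alpha$ and isometries $W_\alpha:\s{G}_\alpha\to\s{J}\otimes\s{G}_{s(\alpha)}$. In particular, $\tau$ majorises $\sigma$. The canonical model is the only junk-free model with the spectrum of $\tau$, up to a unitary on the memory and a phase in each sector.
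\end{restatable}

The proof is in Appendix~\ref{app:main}. Correlation completeness first forces each past output to be correlated either with the future alone or with the junk alone. Stationarity excludes the second option, so the junk decouples, and this makes the series tight. Tightness allows the entire future to be described by a density operator, whose support serves as the memory. Finally, a long past purifies this memory within each sector. Every model must carry this entanglement from past to future, which gives Eq.~\eqref{eq:structure}.

\begin{Cor}
\label{cor:costs}
For a tight memoryful series,
\begin{equation}
\begin{aligned}
C_q&=H(p)+\sum_\alpha p_\alpha S(\tau_\alpha),\\
D_q&=\log_2\sum_\alpha\dim\s{H}_\alpha,
\end{aligned}
\end{equation}
where $H(p)$ is the Shannon entropy of the sector probabilities. If the series has a primitive model, there is one sector and the canonical model is primitive.
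\end{Cor}

\begin{proof}
The formulae follow from majorisation. By Eq.~\eqref{eq:structure}, a memory prepared in sector $\alpha$ lies at each later time in a single sector of weight $p_\alpha$. It can converge to $\sigma$ only if $p_\alpha=1$. In that case $\Phi$ is a product channel, and tracing out $\s{G}_\alpha$ shows that the canonical model inherits primitivity.
\end{proof}

Theorem 1 of Ref.~\cite{elliott2026} is the case of a causal model that is primitive and finite-dimensional.

We next relax the requirement that Eq.~\eqref{eq:causal} hold at finite $n$. Measure every output in $\s{P}$ with one POVM $\Pi$, obtaining a record $x$, and let
\begin{equation}
\zeta_{n,L}:=\sum_xP(x)\,I(\s{F};\s{E})_{\rho_{\s{FE}|x}}.
\end{equation}
This is the predictive information in the junk that the record does not supply, a counterpart of oracular information~\cite{ellison2011}. A finite set of POVMs is covered by choosing among them at random, which only rescales the effects.

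\begin{restatable}{thm}{thmasymptotic}
\label{thm:asymptotic}
Let $\Pi$ be a correlation complete POVM. Suppose that a primitive model, of any dimension, of a memoryful stationary series has $\liminf_{n\to\infty}\zeta_{n,L}=0$ for every $L$. Then $\rho_{\s{PFE}}=\rho_{\s{PF}}\otimes\rho_{\s{E}}$ for all $n,L$. In particular, the model is causal and the conclusions of Theorem~\ref{thm:main} hold.
\end{restatable}

Primitivity cannot be omitted here. Consider the equal mixture of two memoryless series with distinct full-rank output states. Generate it by storing a bit that selects the component, and discarding a copy of the bit along with a purification of each output. Then $\zeta_{n,L}$ is at most the entropy of the bit given the record, which tends to zero since $\Pi$ is informationally complete. The series is memoryful, but it is not tight, as the largest eigenvalue of $\rho_{0:L}$ decays exponentially.

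The hypothesis on the measurements cannot be weakened in either theorem.

\begin{restatable}{thm}{thmsharp}
\label{thm:sharp}
If $\cO$ is not correlation complete, there is a memoryful stationary series with $h_q>0$ that has a primitive $\cO$-causal model of memory dimension at most $4d$, but has no junk-free model and no causal model of any dimension.
\end{restatable}

Theorems~\ref{thm:asymptotic} and~\ref{thm:sharp} are proved in Appendices~\ref{app:asymptotic} and~\ref{app:sharp}.

\subsection{Informational Architecture}

For finite primitive causal models, Ref.~\cite{elliott2026} derives zero entropy rate, the identity $E_q=2C_q$, symmetry under time reversal, and infinite Markov order. We now give the general form of each statement.

\begin{prop}
\label{prop:area}
A tight memoryful series has $h_q=0$ and
\begin{equation}
\label{eq:excess}
E_q=H(p)+2\sum_\alpha p_\alpha S(\tau_\alpha).
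\end{equation}
A memoryful stationary series has $C_q<\infty$ if and only if $\sup_LS(\rho_{0:L})<\infty$, and $D_q<\infty$ if and only if $\sup_L\mathrm{rank}(\rho_{0:L})<\infty$.
\end{prop}

\begin{proof}
Tightness gives $S(\rho_{0:L})\leq1+\log_2k+\epsilon L\log_2d$, so $h_q=0$. The block entropies are concave and non-negative in $L$, so they increase to $E_q$.

Purify the canonical memory by a reference $\s{R}$ and run $n$ steps. The resulting state $\gamma_n$ of $\s{RH}$ has the same non-zero spectrum as $\rho_{0:n}$, and both its marginals are copies of $\tau$. By Eq.~\eqref{eq:mixing} of Appendix~\ref{app:main}, a subsequence of $\gamma_n$ converges to $\sum_\alpha p_\alpha\tau_\alpha\otimes\tau_\alpha$. Lower semicontinuity of entropy gives ``$\geq$'' in Eq.~\eqref{eq:excess}, which settles the case $C_q=\infty$. Otherwise $S(\gamma_n)=2C_q-I(\s{R};\s{H})_{\gamma_n}$, and lower semicontinuity of mutual information gives $E_q\leq2C_q-H(p)$, as required. Since rank is also lower semicontinuous,
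\begin{equation}
\dim\s{H}\leq\sup_L\mathrm{rank}(\rho_{0:L})\leq(\dim\s{H})^2.
\end{equation}
Together with $C_q\leq E_q\leq2C_q$, this proves both equivalences for tight series.

Each of the four finiteness conditions implies tightness. For $C_q$ and $D_q$ this is Theorem~\ref{thm:main}. For the other two, note that at most $1/\delta$ eigenvalues of $\rho_{0:L}$ exceed $\delta\in(0,1)$, and the rest have total weight at most $S(\rho_{0:L})/\log_2(1/\delta)$.
\end{proof}

Finite statistical complexity is thus equivalent to an area law. When it holds, $E_q=2C_q$ precisely if there is one sector.

\begin{prop}
A tight memoryful series and its time reversal have the same canonical memory spectrum.
\end{prop}

\begin{proof}
Let $V$ be the canonical isometry and let $\ket{\psi}_{\s{RH}}$ be a minimal purification of $\tau$. Both $\ket{\psi}$ and $V\ket{\psi}$ have marginal $\tau$ on $\s{H}$, so $V\ket{\psi}=\tilde{V}\ket{\psi}$ for an isometry $\tilde{V}:\s{R}\to\s{X}\otimes\s{R}$. It preserves the marginal on $\s{R}$. As $V$ and $\tilde{V}$ act on different systems, iterating this identity shows that $\tilde{V}$ emits the same blocks in reverse order. The reversed series therefore has a junk-free model with the spectrum of $\tau$. By Theorem~\ref{thm:main} and symmetry, each canonical spectrum majorises the other.
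\end{proof}

Infinite Markov order turns out to require neither a model nor collective measurements. A related result for process tensors, allowing all instruments, is given in Ref.~\cite{taranto2019}.

\begin{prop}
Let $\cO$ be correlation complete. For every memoryful stationary series and every $R\geq1$, some string of effects of $\cO$ on outputs $1,\ldots,R$ has non-zero probability and leaves output $0$ correlated with the outputs after $R$.
\end{prop}

\begin{proof}
Otherwise Lemma~\ref{lem:factor} of Appendix~\ref{app:main} applies, with output $0$ as $\s{E}$ and the $L_0$ outputs after $R$ as $\s{F}$. The last output in the factor containing $\s{E}$ is then independent of the following $L_0$ outputs, contradicting Eq.~\eqref{eq:memoryful}.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Dimer process}

Take the equal mixture of the two coverings of a qubit chain by nearest-neighbour singlets. It has a junk-free model on $\mathbb{C}\ket{*}\oplus\mathbb{C}^2$. From $\ket{*}$, the model prepares a singlet, emits one half and stores the other. On the next step it emits the stored qubit and returns to $\ket{*}$. The stationary spectrum is $(1/2,1/4,1/4)$.

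The state $\rho_{0:4}$ has rank five, so the canonical memory has dimension at least three. By Eq.~\eqref{eq:structure} this model has the canonical spectrum, giving $C_q=3/2$ and $D_q=\log_23$. The two coverings become orthogonal on long blocks, so $E_q=2$. Since $E_q\neq2C_q$, the series has no primitive model.

\subsection{Quantum queue}

Let the output have basis $\{\ket{\uparrow},\ket{\downarrow},\ket{\circ}\}$ and the memory have basis $\{\ket{j}\}_{j\geq0}$. Define
\begin{equation}
\begin{aligned}
V\ket{j}&=\sqrt{\tfrac13}\ket{\uparrow}\ket{j+1}+\sqrt{\tfrac23}\ket{\downarrow}\ket{j-1}\quad(j\geq1),\\
V\ket{0}&=\sqrt{\tfrac13}\ket{\uparrow}\ket{1}+\sqrt{\tfrac23}\ket{\circ}\ket{0}.
\end{aligned}
\end{equation}
The state $\sum_j2^{-j-1}\ket{j}\bra{j}$ is stationary, and the series is memoryful because $\uparrow$ is never followed by $\circ$. The initial value of $j$ is almost surely revealed by the net number of downward steps before the first $\circ$. Measuring the future thus implements a rank-one projective measurement on the memory. In Eq.~\eqref{eq:structure}, future measurements act trivially on each $\s{G}_\alpha$, so these spaces must be one-dimensional. Hence $C_q=2$, while $D_q=\infty$.

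\subsection{A process hidden from Pauli measurements}

The three Pauli bases have the blind spot $(\id/2,\Sigma_x,\Sigma_y,0)$. The construction of Appendix~\ref{app:sharp} then draws independent uniform signs $j_t$ and emits at time $t$ the state
\begin{equation}
\tfrac12\id+\tfrac14j_t\Sigma_x+\tfrac14j_{t-1}\Sigma_y.
\end{equation}
The junk up to time $t$ reveals the signs up to $j_{t-1}$, while the later outputs depend on the past only through $j_t$. A Pauli measurement of output $t$ probes at most one of these two signs, and so leaves them independent. Measuring along the axis $(1,1,0)$ correlates them. The series is therefore causally generated as far as a Pauli observer is concerned, yet it has positive entropy rate and no junk-free model.

\section{Discussion}
\label{sec:discussion}

For memoryful stationary series with finite-dimensional outputs, the absence of junk from the minimal causal model depends on neither finite memory nor primitivity. An infinite-dimensional memory with a stationary density operator admits further series, such as the quantum queue, but none with positive entropy rate. Whenever a causal model exists, one model is best by all R\'enyi measures at once, and the others differ from it only by registers that never affect the output.

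The results also locate where this behaviour begins. Single-site observers without a blind spot admit exactly the same series as observers with arbitrary collective sharp measurements. Every single-site observer with a blind spot admits further memoryful series, of positive entropy rate. For qubits, this transition requires six bases, twice as many as tomography.

Several questions remain. We have not classified the $\cO$-causal series for an observer with a blind spot, nor the non-primitive models that are causal only asymptotically. The smallest size of a correlation complete POVM is determined here only to within a factor of about two. Finally, Theorem~\ref{thm:asymptotic} gives no rate, and it would be useful to bound the leaked information from below in terms of the series alone.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\thmmain*

Let $\cA_L$ be the matrix algebra of outputs $0,\ldots,L-1$, and let $\cA$ be the norm closure of $\bigcup_L\cA_L$. The series defines a state $\omega$ on $\cA$. We identify $\cA=\mathcal{B}(\s{X})\otimes\cA$, so that stationarity reads $\omega(\id\otimes a)=\omega(a)$.

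Besides the theorems of Stinespring and Uhlmann, we use the following standard facts~\cite{takesaki, holevo}.
\begin{enumerate}
\item[(F1)] If $\pi_\alpha$ are pairwise inequivalent irreducible representations on spaces $\s{K}_\alpha$, the image of $\bigoplus_\alpha\pi_\alpha$ is ultraweakly dense in $\bigoplus_\alpha\mathcal{B}(\s{K}_\alpha)$.
\item[(F2)] The functionals that are normal in a representation $\pi$ form a norm-closed set. It contains every positive functional dominated by a multiple of a vector state. The GNS representation of a normal state extends to a normal homomorphism of the von Neumann algebra generated by $\pi$.
\item[(F3)] A tensor product of two factors is a factor, and is of type I only if both are.
\item[(F4)] Density operators that converge weakly to a density operator converge in trace norm. A sequence of bipartite density operators whose marginals converge in trace norm has a convergent subsequence.
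\end{enumerate}

We need two lemmas.

\begin{Lem}
\label{lem:factor}
Let $\cO$ be correlation complete, and let $\rho$ be a state on $\s{X}_1\cdots\s{X}_n\s{FE}$. Suppose $\s{FE}$ is left in a product state by every string of effects of $\cO$ on $\s{X}_1\cdots\s{X}_n$ that has non-zero probability. Then for some $\Lambda\subseteq\{1,\ldots,n\}$,
\begin{equation}
\rho=\rho_{\s{X}_\Lambda\s{F}}\otimes\rho_{\s{X}_{\Lambda^c}\s{E}}.
\end{equation}
\end{Lem}

\begin{proof}
First let $n=1$. Take bounded observables $f$ on $\s{F}$ and $g$ on $\s{E}$ with zero mean, and set
\begin{equation}
\begin{aligned}
\varrho&=\Tr_{\s{FE}}(\rho),&A&=\Tr_{\s{FE}}(\rho f),\\
B&=\Tr_{\s{FE}}(\rho g),&C&=\Tr_{\s{FE}}(\rho fg).
\end{aligned}
\end{equation}
Each of $A,B,C$ lies between two multiples of $\varrho$, and $A,B$ are traceless. The hypothesis gives Eq.~\eqref{eq:blind}; when $\Tr(\varrho e)=0$, all four traces vanish. As there is no blind spot, $A=0$ or $B=0$. Then $\Tr(Ce)=0$ for all effects, and $C=0$ by informational completeness. Equation~\eqref{eq:blind} therefore holds for every operator $e$. Since $f$ and $g$ were arbitrary, $\s{FE}$ is a product after conditioning on \emph{any} positive operator of non-zero probability.

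For general $n$, apply this to each site in turn, conditioning on the operators at the other sites. It follows that $\s{FE}$ is a product after conditioning on any positive definite $e_1,\ldots,e_n$. For arbitrary bounded observables $f,g$, define the real polynomials
\begin{equation}
w_{fg}:=\Tr[\rho\,(e_1\otimes\cdots\otimes e_n\otimes f\otimes g)]
\end{equation}
in the Hermitian matrices $e_t$. Writing $1$ for an identity in the subscripts, we have $w_{11}w_{fg}=w_{f1}w_{1g}$ on an open set, and hence identically.

We now use unique factorisation. Divide the polynomials $w_{f1}$ by their greatest common divisor to obtain polynomials $a_f$ with no common factor. Then $a_1w_{fg}=a_fw_{1g}$ for all $f$, so $a_1$ divides $w_{1g}$. With $b_g:=w_{1g}/a_1$, we obtain $w_{fg}=a_fb_g$.

A non-zero $w_{fg}$ is homogeneous of degree one in each $e_t$, so exactly one of its two factors depends on $e_t$. Let $\Lambda$ be the set of sites on which $a_1$ depends. Each non-zero $b_g$, including $b_1$, then depends on exactly the sites in $\Lambda^c$. In turn, each $a_f$ depends only on those in $\Lambda$. Since $a_1b_1=1$ when all $e_t=\id$,
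\begin{equation}
w_{fg}(e)=w_{f1}(e_\Lambda,\id)\,w_{1g}(\id,e_{\Lambda^c}),
\end{equation}
which is the claimed factorisation.
\end{proof}

The first half of the next proof follows Matsui's truncation argument~\cite{matsui2013}, with the commutant in place of the opposite half-chain.

\begin{Lem}
\label{lem:atomic}
For a tight series, there are countably many pairwise inequivalent irreducible representations $\pi_\alpha$ of $\cA$ on spaces $\s{K}_\alpha$, density operators $\tau_\alpha$, and probabilities $p_\alpha>0$ such that
\begin{equation}
\label{eq:atomic}
\omega(a)=\sum_\alpha p_\alpha\Tr[\tau_\alpha\pi_\alpha(a)].
\end{equation}
These data are unique up to relabelling and unitary equivalence, and the GNS representation of $\omega$ is a direct sum of copies of the $\pi_\alpha$.
\end{Lem}

\begin{proof}
Let $(\pi_\omega,\mathcal{K},\Omega)$ be the GNS triple and $\fM=\pi_\omega(\cA)''$. Let $\mathcal{E}$ be the $C^*$-inductive limit of the algebras $\cA_L\otimes\fM'$. It has two representations,
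\begin{equation}
\nu_1(a\otimes y)=\pi_\omega(a)y,\qquad\nu_2(a\otimes y)=\pi_\omega(a)\otimes y,
\end{equation}
on $\mathcal{K}$ and $\mathcal{K}\otimes\mathcal{K}$. Let $\omega_1$ and $\omega_2$ be their vector states for $\Omega$ and $\Omega\otimes\Omega$.

Fix $\epsilon>0$. By tightness there is a $\delta>0$ such that, for every $L$, the eigenvalues $\lambda_j\geq\delta$ of $\rho_{0:L}$ have total weight at least $1-\epsilon$. Write $\mathcal{K}=\s{X}^{\otimes L}\otimes\mathcal{K}_L$, with $\cA_L$ acting on the first factor and so $\fM'$ on the second. Truncate the Schmidt decomposition $\Omega=\sum_j\sqrt{\lambda_j}\,u_j\otimes v_j$ to the terms with $\lambda_j\geq\delta$, obtaining $\Omega_L$. Then
\begin{align}
\ket{\Omega_L}\bra{\Omega_L}&\leq\sum_{\lambda_j\geq\delta}\ket{u_jv_j}\bra{u_jv_j}\nonumber\\
&\leq\delta^{-2}\sum_{jk}\lambda_j\lambda_k\ket{u_jv_k}\bra{u_jv_k}.
\end{align}
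The functional $\phi_L=\bra{\Omega_L}\nu_1(\cdot)\ket{\Omega_L}$ thus satisfies $\phi_L\leq\delta^{-2}\omega_2$ on $\cA_L\otimes\fM'$, and $\|\phi_L-\omega_1\|\leq2\sqrt{\epsilon}$. A weak-$*$ limit point satisfies both bounds on all of $\mathcal{E}$. As $\epsilon$ was arbitrary, (F2) shows that $\omega_1$ is normal in $\nu_2$. Since $\Omega$ is cyclic for $\nu_1$, there is a normal homomorphism
\begin{equation}
\theta:\fM\,\bar{\otimes}\,\fM'\to\mathcal{B}(\mathcal{K}),\qquad\theta(x\otimes y)=xy.
\end{equation}

Suppose a central projection $z$ of $\fM$ dominates no minimal central projection. Bisect it repeatedly into $2^m$ central projections $z_i$ with equal expectations in $\Omega$. The projections $\sum_iz_i\otimes z_i$ decrease with $m$, and have expectation at most $2^{-m}$ in $\Omega\otimes\Omega$. This vector is separating for $\fM'\,\bar{\otimes}\,\fM'$, so they decrease to zero. But $\theta$ maps each of them to $z$, so $z=0$.

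The identity is therefore a sum of minimal central projections $z_\alpha$. Each has weight $p_\alpha=\|z_\alpha\Omega\|^2>0$, so they are countable. The map $\theta$ takes the factor $z_\alpha\fM\,\bar{\otimes}\,z_\alpha\fM'$ onto $\mathcal{B}(z_\alpha\mathcal{K})$, and a non-zero normal homomorphism of a factor is injective. By (F3), $z_\alpha\fM$ is of type I. Thus $z_\alpha\pi_\omega$ is a multiple of an irreducible representation $\pi_\alpha$, and different $\alpha$ give inequivalent ones. This proves Eq.~\eqref{eq:atomic} and the last claim. For uniqueness, apply (F1) to all the equivalence classes appearing in two such decompositions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (iv) implies (i) and (ii). Moreover, (ii) implies (i) for the set of all sharp single-site measurements, which is correlation complete by Proposition~\ref{prop:complete}(a). For the equivalence it therefore suffices to prove (i)$\Rightarrow$(iii) for every correlation complete set, and (iii)$\Rightarrow$(iv).

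\emph{Step 1: Causality implies tightness.} Apply Lemma~\ref{lem:factor} to $\rho_{\s{PFE}}$ with $L\geq L_0$. If $\Lambda^c$ were non-empty, its last site would be independent of the next $L$ outputs, contradicting Eq.~\eqref{eq:memoryful}. Hence $\rho_{\s{PFE}}=\rho_{\s{PF}}\otimes\rho_{\s{E}}$.

Choose $k$ such that the $k$ largest eigenvalues of $\sigma$ have weight at least $1-\epsilon$. Purify $\sigma$ by a reference and run $n$ steps. The reference and final memory each have the spectrum of $\sigma$, so their joint state has weight at least $1-2\epsilon$ on a subspace of dimension at most $k^2$. The total state is pure, so the $k^2$ largest eigenvalues of $\rho_{\s{PE}}=\rho_{\s{P}}\otimes\rho_{\s{E}}$ sum to at least $1-2\epsilon$. As $\rho_{\s{P}}$ majorises this product, the same holds for $\rho_{\s{P}}$. The bound is independent of $n$, which proves (iii).

\emph{Step 2: The canonical model.} Assume (iii) and apply Lemma~\ref{lem:atomic}. Under $\cA=\mathcal{B}(\s{X})\otimes\cA$, each $\pi_\alpha$ is equivalent to $\mathrm{id}\otimes\pi'_\alpha$, where the $\pi'_\alpha$ are irreducible and pairwise inequivalent. Inserting $\id\otimes a$ into Eq.~\eqref{eq:atomic} gives a second decomposition of $\omega$, with data $(\pi'_\alpha,\Tr_{\s{X}}\tau_\alpha,p_\alpha)$. By uniqueness there are a permutation $s$ and unitaries $U_\alpha:\s{K}_\alpha\to\s{X}\otimes\s{K}_{s(\alpha)}$ such that $p_{s(\alpha)}=p_\alpha$ and
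\begin{align}
\pi_\alpha(b\otimes a)&=U_\alpha^\dagger[b\otimes\pi_{s(\alpha)}(a)]U_\alpha,\label{eq:shift}\\
\tau_{s(\alpha)}&=\Tr_{\s{X}}(U_\alpha\tau_\alpha U_\alpha^\dagger).\label{eq:stationary}
\end{align}
The cycles of $s$ are finite because the $p_\alpha$ are positive and summable.

Let $\s{H}_\alpha$ be the support of $\tau_\alpha$. By Eq.~\eqref{eq:stationary}, $U_\alpha$ restricts to an isometry $V_\alpha:\s{H}_\alpha\to\s{X}\otimes\s{H}_{s(\alpha)}$, and $\tau=\bigoplus_\alpha p_\alpha\tau_\alpha$ is stationary. Write $\pi=\bigoplus_\alpha\pi_\alpha$, and let $U^{(n)}$ be the $n$-fold iterate of $\bigoplus_\alpha U_\alpha$. Equation~\eqref{eq:shift} gives $\pi(a)=U^{(n)\dagger}(a\otimes\id)U^{(n)}$ for $a\in\cA_n$. By Eq.~\eqref{eq:atomic}, this junk-free model produces the series, proving (iv).

\emph{Step 3: The past purifies each sector.} Let $Y$ be a bounded operator on $\s{H}$, extended by zero to $\bigoplus_\alpha\s{K}_\alpha$. The operator $Y_n=U^{(n)\dagger}(\id\otimes Y)U^{(n)}$ commutes with $\pi(\cA_n)$. By (F1), every weak limit point of the bounded sequence $Y_n$ is block diagonal, and scalar on each $\s{K}_\alpha$. From now on let $n\to\infty$ through the factorials. For each $\alpha$ we eventually have $s^n(\alpha)=\alpha$, so that $\Tr(\tau_\alpha Y_n)=\Tr(\tau_\alpha Y)$. This fixes the scalars, and $Y_n\to\bigoplus_\alpha\Tr(\tau_\alpha Y)\id_\alpha$ weakly.

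Let $\s{R}=\bigoplus_\alpha\s{R}_\alpha$ be a copy of $\s{H}$, and let $\ket{\psi_\alpha}\in\s{R}_\alpha\otimes\s{H}_\alpha$ have both marginals equal to $\tau_\alpha$. Run the canonical model for $n$ steps from $\sum_\alpha\sqrt{p_\alpha}\ket{\psi_\alpha}$. By the preceding limit and (F4), the state of $\s{RH}$ satisfies
\begin{equation}
\label{eq:mixing}
\gamma_n\to\sum_\alpha p_\alpha\,\tau_\alpha\otimes\tau_\alpha
\end{equation}
in trace norm. The outputs $\s{P}$ purify $\gamma_n$. The limit is purified by $\sum_\alpha\sqrt{p_\alpha}\ket{\psi_\alpha}_{\s{RH}'}\ket{\psi_\alpha}_{\s{R}'\s{H}}$, where primes denote further copies. By Uhlmann's theorem, channels $\s{P}\to\s{H}'\s{R}'$ convert the first purification into the second with vanishing error.

Now trace out $\s{RH}'$, dephase the sector label of $\s{R}'$, and rename $\s{R}'$ as $\s{R}$. We obtain channels $\mathcal{D}_n:\s{P}\to\s{R}$ with block-diagonal outputs such that, in the canonical model,
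\begin{equation}
\label{eq:decode}
(\mathcal{D}_n\otimes\mathrm{id})(\rho_{\s{PH}})\to\sum_\alpha p_\alpha\ket{\psi_\alpha}\bra{\psi_\alpha}.
\end{equation}

\emph{Step 4: The memory of an arbitrary model.} Let $(\s{M},V,\sigma)$ be any model of the series. Let $\cT:\cA\to\mathcal{B}(\s{M})$ be the unital completely positive map for which $\Tr[\varsigma\cT(a)]$ is the expectation of $a$ on the outputs generated from $\varsigma$. Take a minimal Stinespring dilation $\cT(a)=Z^\dagger\tilde{\pi}(a)Z$.

If $v$ is a unit eigenvector of $\sigma$ with eigenvalue $\lambda$, the state $\bra{v}\cT(\cdot)\ket{v}$ is dominated by $\omega/\lambda$. The cyclic representation generated by $Zv$ is therefore equivalent to a subrepresentation of $\pi_\omega$. These cyclic subspaces span the dilation space. By Lemma~\ref{lem:atomic}, we may thus write $\tilde{\pi}=\bigoplus_\alpha\pi_\alpha\otimes\id$ on $\bigoplus_\alpha\s{K}_\alpha\otimes\s{G}_\alpha$.

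Run this model for $n$ steps and apply $\mathcal{D}_n$ to its outputs, obtaining a state $\Xi_n$ on $\s{RM}$. For bounded $O$ on $\s{R}$,
\begin{equation}
\label{eq:same}
\Tr[\Xi_n(O\otimes\cT(a))]=\omega(\mathcal{D}_n^\dagger(O)\otimes a).
\end{equation}
The right side is the same for every model, so its limit can be read from Eq.~\eqref{eq:decode}. The marginal of $\Xi_n$ on $\s{R}$ tends to $\tau$, and its marginal on $\s{M}$ is $\sigma$. By (F4), a subsequence converges to a state $\bigoplus_\alpha p_\alpha\Xi_\alpha$, with $\Xi_\alpha$ a state on $\s{R}_\alpha\otimes\s{M}$. Taking $O$ supported on $\s{R}_\alpha$ in Eq.~\eqref{eq:same} gives
\begin{equation}
\Tr[Z\Xi_\alpha Z^\dagger(O\otimes\tilde{\pi}(a))]=\bra{\psi_\alpha}O\otimes\pi_\alpha(a)\ket{\psi_\alpha}.
\end{equation}
By (F1), we can replace $\bigoplus_\beta\pi_\beta(a)$ here by any bounded block-diagonal operator. Hence $Z\Xi_\alpha Z^\dagger$ is supported on $\s{R}_\alpha\otimes\s{K}_\alpha\otimes\s{G}_\alpha$, with pure marginal $\ket{\psi_\alpha}$ on the first two factors. It must equal $\ket{\psi_\alpha}\bra{\psi_\alpha}\otimes\chi_\alpha$ for some state $\chi_\alpha$. Tracing out $\s{R}$ yields
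\begin{equation}
Z\sigma Z^\dagger=\bigoplus_\alpha p_\alpha\,\tau_\alpha\otimes\chi_\alpha.
\end{equation}
Restrict $\s{G}_\alpha$ to the support of $\chi_\alpha$. Since $\sigma$ has full support, $Z$ is a unitary from $\s{M}$ onto $\bigoplus_\alpha\s{H}_\alpha\otimes\s{G}_\alpha$. We use it to identify these spaces.

\emph{Step 5: The dynamics of an arbitrary model.} We now have $\cT(a)=\bigoplus_\alpha\cT_\alpha(a)\otimes\id$, with $\cT_\alpha(a)$ the compression of $\pi_\alpha(a)$ to $\s{H}_\alpha$. By definition, $\cT(b\otimes a)=V^\dagger[b\otimes\id_{\s{J}}\otimes\cT(a)]V$. Comparing with Eq.~\eqref{eq:shift} and using (F1) again, we find
\begin{multline}
V^\dagger\Big[b\otimes\id_{\s{J}}\otimes\bigoplus_\beta(Y_\beta\otimes\id)\Big]V\\
=\bigoplus_\alpha V_\alpha^\dagger(b\otimes Y_{s(\alpha)})V_\alpha\otimes\id
\end{multline}
for every bounded family $Y_\beta\in\mathcal{B}(\s{H}_\beta)$. Choosing $b=\id$ and a sector projector shows that $V$ maps sector $\alpha$ into sector $s(\alpha)$. The identity then says that, on sector $\alpha$, the isometry $V$ dilates the channel $\varsigma\mapsto V_\alpha\Tr_{\s{G}_\alpha}(\varsigma)V_\alpha^\dagger$, with environment $\s{J}\otimes\s{G}_{s(\alpha)}$. A minimal dilation of this channel is $V_\alpha\otimes\id_{\s{G}_\alpha}$. Any other differs from it by an isometry $W_\alpha$ on the environment. This proves Eq.~\eqref{eq:structure}.

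\emph{Step 6: Minimality and uniqueness.} The spectrum of $\sigma$ is obtained by splitting each eigenvalue of $\tau$ into positive parts, so $\tau$ majorises $\sigma$. If the spectra agree, then $\Tr\tau^2=\Tr\sigma^2=\sum_\alpha p_\alpha^2\,\Tr\tau_\alpha^2\,\Tr\chi_\alpha^2$. Every $\chi_\alpha$ is then pure, and every $\s{G}_\alpha$ is one-dimensional. If the model is also junk-free, each $W_\alpha$ is a phase.
\end{proof}

\section{Proof of Theorem~\ref{thm:asymptotic}}
\label{app:asymptotic}

\thmasymptotic*

\begin{proof}
It suffices to treat $L\geq L_0$, since smaller $L$ follow by taking marginals. Fix $m$. Start the model from a memory state $\varsigma$ and measure its first $m$ outputs with $\Pi$. Let $\vartheta_x$ be the unnormalised state, for record $x$, of the junk $\s{E}$ from these steps and the next $L$ outputs $\s{F}$. The function
\begin{equation}
g_m(\varsigma):=\sum_x\big\|\Tr(\vartheta_x)\vartheta_x-\Tr_{\s{E}}\vartheta_x\otimes\Tr_{\s{F}}\vartheta_x\big\|_1
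\end{equation}
is continuous in trace norm. It vanishes exactly when the hypothesis of Lemma~\ref{lem:factor} holds for this run.

Split a stationary record of length $n>m$ into its first $n-m$ symbols $y$ and the remainder. Let $\sigma_y$ be the memory state after $y$, so that $\sum_yP(y)\sigma_y=\sigma$. Discarding the earlier junk cannot increase mutual information. Pinsker's and Jensen's inequalities therefore give
\begin{equation}
\label{eq:pinsker}
\sum_yP(y)\,g_m(\sigma_y)\leq\sqrt{2\ln2\;\zeta_{n,L}}.
\end{equation}

Choose an operator $N\geq\id$, diagonal in an eigenbasis of $\sigma$, with $\Tr(\sigma N)<\infty$ and with eigenvalues tending to infinity if $\s{M}$ is infinite-dimensional. The set of states
\begin{equation}
\mathcal{C}:=\{\varsigma:\Tr(\varsigma N)\leq2\Tr(\sigma N)\}
\end{equation}
is compact in trace norm~\cite{holevo}. By Markov's inequality it contains $\sigma_y$ with probability at least $1/2$. Equation~\eqref{eq:pinsker} and the hypothesis now show that $\min_{\mathcal{C}}g_m=0$. Choose $\varsigma_m\in\mathcal{C}$ with $g_m(\varsigma_m)=0$.

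The maps $\Phi^t$ are contractions that converge pointwise to $\sigma$, so they converge uniformly on $\mathcal{C}$. By Eq.~\eqref{eq:memoryful}, there is a $t_0$ such that for every initial state in $\mathcal{C}$ and every $t>t_0$, output $t$ is correlated with the next $L$ outputs. Note that $t_0$ does not depend on $m$.

Apply Lemma~\ref{lem:factor} to the run from $\varsigma_m$. The last site of $\Lambda^c$, if there is one, is independent of the next $L$ outputs. Thus $\Lambda^c\subseteq\{1,\ldots,t_0\}$. Now fix any $n$, take $m\geq t_0+n$, and trace out the outputs and junk of the first $m-n$ steps. We find that $\rho_{\s{PFE}}=\rho_{\s{PF}}\otimes\rho_{\s{E}}$ holds for the initial memory state $\Phi^{m-n}(\varsigma_m)$. As $m\to\infty$ this state tends to $\sigma$, and the factorisation passes to the limit. It implies Eq.~\eqref{eq:causal} for every measurement on $\s{P}$.
\end{proof}

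\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

\thmsharp*

\begin{proof}
Let $(\varrho,A,B,C)$ be a blind spot. For $j,k\in\{\pm1\}$ define
\begin{equation}
R_{jk}:=\tfrac12\big(\varrho+\eta kA+\eta jB+\eta^2jkC\big).
\end{equation}
For small $\eta>0$, each $R_{jk}$ is positive with the same support as $\varrho$, which has rank at least two. The matrix $(\Tr R_{jk})$ is doubly stochastic with positive entries. For every effect $e$ of $\cO$, Eq.~\eqref{eq:blind} gives
\begin{multline}
\label{eq:det}
\det\big[\Tr(R_{jk}e)\big]_{jk}\\
=\eta^2[\Tr(\varrho e)\Tr(Ce)-\Tr(Ae)\Tr(Be)]=0.
\end{multline}

Let the memory consist of two signs and a $d$-dimensional register. Let $\ket{R_{jk}}$ be an unnormalised purification of $R_{jk}$, on the output and this register. Define
\begin{equation}
V\ket{i,j,r}=\Big(\sum_k\ket{j,k}\ket{R_{jk}}\Big)_{\s{XM}}\otimes\ket{i,j,r}_{\s{J}}.
\end{equation}
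This is an isometry, since $\sum_k\Tr R_{jk}=1$. It discards the old memory and prepares a new one according to the second sign. That sign follows the Markov chain $(\Tr R_{jk})$, which converges to the uniform distribution. Hence $\Phi^t$ sends every state to a common limit $\sigma$. Restricted to the support of $\sigma$, the model is primitive, with dimension at most $4d$.

Condition on effects $e_1,\ldots,e_n$ of $\cO$. The memory after step $n$ becomes the junk of step $n+1$, which is traced out. The unnormalised state of $\s{FE}$ is therefore
\begin{equation}
\sum_{jk}\Tr(R_{jk}e_n)\,\phi_k\otimes\Gamma_j.
\end{equation}
Here $\phi_k$ is the state of $\s{F}$ generated from sign $k$, and $\Gamma_j$ is a positive operator on $\s{E}$ that depends on $e_1,\ldots,e_{n-1}$ but not on $k$. By Eq.~\eqref{eq:det} the coefficient matrix has rank at most one, so this is a product. The model is $\cO$-causal.

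Its output is
\begin{equation}
\rho_{0:L}=\tfrac12\sum_{j_0,\ldots,j_L}R_{j_0j_1}\otimes\cdots\otimes R_{j_{L-1}j_L}.
\end{equation}
In particular $\rho_0=\varrho$ and $\rho_{0:2}=\varrho\otimes\varrho+\eta^2A\otimes B$, so the series is memoryful. Each block is a mixture of products of the four mixed states $R_{jk}/\Tr R_{jk}$. If $\kappa<1$ bounds their eigenvalues, then $\kappa^L$ bounds those of $\rho_{0:L}$. Thus $h_q\geq-\log_2\kappa>0$, and the series is not tight. By Theorem~\ref{thm:main}, it has neither a junk-free nor a causal model.
\end{proof}

\end{document}
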